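# An Optimal Reduction from NDCG Ranking to Pairwise Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Qin, Tao and Wang bound NDCG regret by an importance weighted pairwise classification regret. Their argument assumes a transitive classifier, and once the importances are normalized the bound loses a factor linear in the list length $n$. We give a randomized reduction that accepts arbitrary classifiers and whose factor does not depend on $n$. If each query has at most $m$ relevant documents, NDCG regret is at most $(2+\varepsilon)m/B_m\le(2+\varepsilon)\log_2(1+m)$ times the binary classification regret, where $B_m$ is the sum of the first $m$ discounts. A list is ranked with $O(\varepsilon^{-2}n\log n)$ classifier calls. We also prove that every pairwise reduction, whatever its importance weights, has a factor of at least $(2-o(1))m/B_m$ and needs $\Omega(n\log n)$ calls. This determines the optimal factor, including its leading constant.

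**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval; I.2.6 Learning

**General Terms:** Theory, Algorithms

**Keywords:** learning to rank, NDCG, regret, reduction, sorting network

## 1. INTRODUCTION

Retrieval systems are commonly evaluated by Normalized Discounted Cumulative Gain (NDCG) and trained on pairs of documents. A reduction connects the two by showing that small regret on the pairs forces small regret in NDCG. The main theorem of Sun et al. [15] asserts that NDCG regret is bounded by the pairwise regret when pairs carry the importance weights of LambdaRank [6]. Two issues remain.

First, a weighted inequality is only as strong as its weights are small. In terms of ordinary classification regret, its constant is the total importance generated by a query. For the weights of [15] this can be of order $n$, even with a single relevant document.

Second, the weights are computed from the very classifier being evaluated, which the proof assumes to be transitive. A learner can only be expected to do well on the distribution it was given, and its predictions may contain cycles. Moreover, if each competing classifier is charged its own weights, as in the definitions of [15], the inequality can fail (Section 5).

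We resolve both issues by passing the documents through a random comparison network of logarithmic depth, trained one layer at a time. The weighted inequality then holds for all classifiers, and the total importance is at most $(2+\varepsilon)\log_2(1+m)$. A matching lower bound shows that the construction is asymptotically optimal.

Section 2 reviews earlier work. Section 3 states the results and Section 4 constructs the network. Section 5 compares it with earlier reductions, and Section 6 concludes. Proofs are in the appendix.

## 2. RELATED WORK

Earlier guarantees are of two kinds. The first kind concerns scoring functions. Ravikumar et al. [14] and Buffoni et al. [5] showed that NDCG consistency requires ordering by expected normalized gain, and Calauzènes et al. [7] gave regret bounds for order-preserving surrogates. Chen et al. [8] and Wang et al. [16] bounded NDCG loss by pairwise losses. Pu et al. [13] transfer AUC regret to NDCG regret with a coefficient of order $n$ for sparse relevance and $n\log n$ for balanced relevance.

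Our weights deform the LambdaLoss weights of [16], and Lemma 1(a) adapts the loss bound given there. Those weights are already small. However, they are read off the ranking being evaluated, so they give no guarantee for a classifier trained on a previously fixed distribution.

The second kind concerns reductions to classification. For AUC, Balcan et al. [3] obtained regret ratio 2 by counting wins, and Ailon and Mohri [1] obtained ratio 1 by randomized QuickSort. Closest to our work are the error-correcting tournaments of Beygelzimer et al. [4], which select one class with ratio 5.5 and logarithmic depth. From them we take layerwise training, the normalization of regret, and the idea of diluting errors by repetition. NDCG requires the whole order, with a different cost at every position.

We use the sorting network of Ajtai, Komlós and Szemerédi [2] as a black box. Sorting by random comparators is studied in [9, 10, 12]. Averaging over iterates and decomposing gains into level sets are standard devices; see [17] for a recent use of the latter with NDCG. To our knowledge, no earlier reduction of NDCG to pairwise classification has a regret ratio sublinear in $n$.

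## 3. NDCG REDUCTION FRAMEWORK

### 3.1 NDCG

A query is a list $x$ of $n\ge2$ documents. Their labels $y_i$ lie in a finite set of nonnegative integers containing 0 and 1, and document $i$ is *relevant* if $y_i>0$. Put

$$b_p=\frac1{\log_2(1+p)},\qquad \delta_p=b_p-b_{p+1},\qquad B_m=\sum_{p\le m}b_p .$$

The numbers $\delta_p$ are positive, decrease, and sum to 1.

A ranking $\sigma$ places document $\sigma(p)$ at position $p$. Its NDCG is $\sum_p b_p\,g_{\sigma(p)}$, where $g_i=Z(y)(2^{y_i}-1)$ and $Z(y)$ gives the best ranking the value 1. We set $g=0$ if no document is relevant. If at most $m$ documents are relevant, Chebyshev's sum inequality applied to the best ranking gives

$$\sum_i g_i\le \frac m{B_m}\le\log_2(1+m).\tag{1}$$

Let $\mathcal P_{n,m}$ be the class of distributions of $(x,y)$ with at most $m$ relevant documents. Thus $\mathcal P_{n,n}$ contains all distributions.

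### 3.2 Problem Definition

A *pairwise classifier* receives $x$ and two of its documents, and prefers one of them. It need not be transitive.

**Definition 1.** A *pairwise reduction* has a finite number $D$ of rounds. In round $t$ it turns $(x,y)$ into examples $(t,x,i,j)$, $i<j$, with label $\mathbf 1(y_i>y_j)$ and a finite importance $\omega_t\ge0$ that vanishes when $y_i=y_j$. The importance may be any function of $(x,y,i,j)$ and of the answers of $c_1,\dots,c_{t-1}$ on $x$. Random importances are replaced by their means. A learner then returns a classifier $c_t$. At test time, the reduction outputs a ranking whose law depends only on $x$ and the answers of $c=(c_1,\dots,c_D)$ on $x$.

Our reduction is a sequence of random layers. A *layer* is a matching of positions. To *apply* it with a classifier, compare the documents at each matched pair $p<q$, and put the preferred one at $p$ and the other at $q$. Section 4 specifies the layers, coefficients $v_t(p,q)\ge0$, and integers $T<D$. All layers are drawn independently, and afresh for each run.

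> **Procedure 1** Net-Train (labeled lists, learner $\mathcal A$)
>
> For $t=1,\dots,D$:
> 1. For each $(x,y)$, start from the identity ranking and apply layers $1,\dots,t-1$ with $c_1,\dots,c_{t-1}$.
> 2. Draw layer $t$. For each of its pairs $p<q$, holding documents $i$ and $j$, emit their example with importance $v_t(p,q)\,|g_i-g_j|$.
> 3. Let $c_t$ be the output of $\mathcal A$ on these examples.

> **Procedure 2** Net-Test (list $x$, classifiers $c$)
>
> 1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
> 2. Apply the first $D-T+\tau$ layers to the identity ranking, using $c_t$ in layer $t$, and return the result.

### 3.3 The Main Theorem

Fix a distribution $P$ and classifiers $c$. The *NDCG regret* $r_{\rm NDCG}$ is the expected NDCG of the Bayes optimal ranker minus that of the output.

The *weighted regret* $r_w$ is the expected total importance of the examples misclassified by $c$, minus the minimum of this quantity over all classifiers. The importances are held fixed in this minimum.

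Let $I$ be the expected total importance of all examples from one query. Then

$$r_{01}=r_w/I$$

is the ordinary 0–1 regret of $c$ when examples are sampled in proportion to importance [18, 4]. We put $r_{01}=0$ if $I=0$. Unlike $r_w$, it does not change when all importances are rescaled.

**Definition 2.** The *regret ratio* of a reduction on $\mathcal P_{n,m}$ is the least $\kappa$ such that $r_{\rm NDCG}\le\kappa\, r_{01}$ for all $c$ and all $P\in\mathcal P_{n,m}$.

**THEOREM 1.** *For every $n\ge2$ and $\varepsilon\in(0,1]$, Procedures 1 and 2 use $D=O(\varepsilon^{-2}\log n)$ layers, each with at most $n/2$ comparisons. For all classifiers $c$, all $1\le m\le n$ and all $P\in\mathcal P_{n,m}$,*

$$r_{\rm NDCG}\;\le\; r_w\;\le\;(2+\varepsilon)\frac m{B_m}\,r_{01}\;\le\;(2+\varepsilon)\log_2(1+m)\,r_{01}.$$

The first inequality has the form asserted in [15]. The second is what makes the reduction robust to long lists. There is no additive error and no noise assumption, and the reduction does not need to know $m$.

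**THEOREM 2.** *Let $1\le m<n$, and let a pairwise reduction have finite regret ratio $\kappa$ on $\mathcal P_{n,m}$. Then:*

*(i)* $\displaystyle \kappa\ge\frac{2m}{B_m}\cdot\frac{n-m}{n-1}\Bigl(1-\frac{B_n}n\Bigr).$

*(ii) If it has only one round, then $\kappa\ge\delta_1(n-1)$.*

*(iii) For some $x$ and $c$, it makes at least $\log_2 n!$ classifier calls in expectation at test time.*

**COROLLARY 1.** *The infimum of the regret ratios of pairwise reductions on $\mathcal P_{n,m}$ is $(2-o(1))\,m/B_m$ as $n\to\infty$, uniformly in $1\le m\le n$. For unrestricted labels it is asymptotic to $2\log_2 n$.*

## 4. THE RANKING NETWORK

### 4.1 Importance Weights

Put $\gamma=\varepsilon/4$ and $a(z)=\lceil z/(1+\gamma)\rceil$. For positions $p<q$, define

$$w_{pq}=\int_{q-2}^{q-1}\Bigl[\delta_{a(z)+1-p}\,\mathbf 1(p\le a(z))+\delta_p\,\mathbf 1(p>a(z))\Bigr]dz.\tag{2}$$

At $\gamma=0$ this is the LambdaLoss weight $\delta_{q-p}$, which concentrates on neighboring positions. Such comparisons move documents slowly. For $\gamma>0$ the weight concentrates near $p=q/(1+\gamma)$, so documents move geometrically, while the total weight at each position stays at most $2+2\gamma$.

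Set $A=288/\gamma$ and

$$\rho_{pq}=\frac{w_{pq}}{A\ln(q/p)}.$$

By Lemma 1(c), these numbers sum to at most $1/8$ over the pairs containing any one position.

A *mixing layer* is a random matching that contains each pair $\{p,q\}$ with probability exactly $\rho_{pq}$. To draw one, mark each pair independently with probability $2\rho_{pq}$. The probability $\nu_{pq}$ that no other pair meeting $\{p,q\}$ is marked is at least $1/2$. Keep each marked pair that meets no other marked pair with probability $1/(2\nu_{pq})$.

### 4.2 Algorithm

The network has three phases.

1. **Sorting.** Use a fixed sequence of $d_1=O(\log n)$ layers that sorts every input when all comparisons are correct. Such a sequence exists by [2]. All its comparators can be oriented the same way without increasing the depth [11, Section 5.3.4].

2. **Halving.** Let $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. Use $d_2=\lceil24\ln n\rceil$ layers of the following kind. Choose a parity uniformly. For each $j$ of that parity, match $\Lambda_j$ into $\Lambda_{j+1}$ by a uniformly random injection. Discard pairs containing a position beyond $n$.

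3. **Mixing.** Use $T=\lceil 26A(d_1+d_2)/\varepsilon\rceil$ mixing layers.

Thus $D=d_1+d_2+T=O(\varepsilon^{-2}\log n)$. The coefficients are

$$v_t(p,q)=\begin{cases}13A/T,& t\le d_1+d_2,\\ A\ln(q/p)/T,& t>d_1+d_2.\end{cases}$$

The first phase limits how many documents are misplaced, and the second limits how far. The third carries almost all of the importance. Because it is stopped at a random time, no single classifier has much influence on the output.

## 5. COMPARISON WITH EARLIER REDUCTIONS

### 5.1 The Original Weights

In [15], documents $i,j$ at positions $p,q$ receive importance $|g_i-g_j|\,|b_p-b_q|$, where each classifier supplies its own positions. With this convention, zero pairwise regret does not imply zero NDCG regret.

Take $n=3$ and labels $(1,0,0)$ or $(0,1,1)$ with equal probability, and let $\beta=1/(2B_2)$. Placing document 1 first, second or third gives expected pairwise loss

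$$\beta(2\delta_1+\delta_2)\approx0.266,\qquad \tfrac12\delta_1+\beta\delta_2\approx0.225,\qquad \tfrac12\delta_1+\delta_2\approx0.315 .$$

The pairwise optimum among rankings therefore has NDCG regret $(\tfrac12-\beta)\delta_1\approx0.071$. Allowing cyclic classifiers does not help: a 3-cycle assigns all documents the same position, so all its weights vanish.

Holding the weights fixed repairs the inequality, and our method also removes the transitivity assumption.

**PROPOSITION 1.** *Given one pairwise classifier $c$, consider the Markov chain on rankings that applies $c$ to a uniformly random pair of positions. Draw $\sigma$ from a stationary law, and use it both as the output and to compute the importances of [15]. Then $r_{\rm NDCG}\le r_w$ for every $P$. If $c$ is transitive, $\sigma$ is the order it induces.*

### 5.2 Regret Ratios

The repaired bound is still weak on long lists. Suppose a transitive classifier puts the only relevant document second. Then $r_{\rm NDCG}=r_w=\delta_1$, while $I=\delta_1+\sum_{q>2}(b_2-b_q)\ge(n-1)\delta_2$. Table 1 summarizes the comparison.

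**Table 1: Regret ratios with at most $m$ relevant documents.**

| Guarantee | Ratio |
|---|---|
| Weights of [15], held fixed | at least $0.13(n-1)$ |
| Transfer from AUC [13], with $m$ binary relevant labels | order $m(n-m)/B_m$ |
| Any one-round pairwise reduction | at least $0.36(n-1)$ |
| **Theorem 1** | at most $(2+\varepsilon)m/B_m$ |
| Any pairwise reduction | at least $(2-o(1))m/B_m$ |

## 6. CONCLUSIONS

We determined the asymptotically optimal regret ratio for reducing NDCG ranking to pairwise classification. For fixed $\varepsilon$, one reduction comes within a factor $1+\varepsilon/2+o(1)$ of it for every $m$, using the optimal order of classifier calls.

The result is theoretical. The ranker is randomized, it uses a classifier for each layer, and the constant in the depth is large. Natural next steps are a deterministic ranker with the same ratio and the corresponding result for truncated NDCG.

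## APPENDIX

### Proof of Theorem 1

Condition on $x$ and put $u_i=E[g_i\mid x]$. With importance $|g_i-g_j|$, preferring $i$ has expected cost $E(g_j-g_i)_+$, and preferring $j$ has expected cost $E(g_i-g_j)_+$. The difference is $u_j-u_i$. The regret of a comparison is therefore

$$e=(u_{\rm loser}-u_{\rm winner})_+ .$$

Given $x$, the run of the network is independent of $y$. Hence the conditional weighted regret is

$$r_w(x)=E\sum_{\text{comparisons}}v_t(p,q)\,e,\tag{3}$$

where the sum covers a run of all $D$ layers.

Write $[k]=\{1,\dots,k\}$. For a nonincreasing sequence $h$, a ranking $\sigma$ and a set $S\subseteq[n]$, define

$$R_h(\sigma)=\max_{\sigma'}\sum_p h_pu_{\sigma'(p)}-\sum_p h_pu_{\sigma(p)},\qquad R_h(S)=\sum_{p\le|S|}h_p-\sum_{p\in S}h_p .$$

The conditional NDCG regret of $\sigma$ is $R_b(\sigma)$. Let $S_\theta=\{p:u_{\sigma(p)}>\theta\}$. Sorting by $u$ is optimal for all thresholds at once, so

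$$R_h(\sigma)=\int_0^\infty R_h(S_\theta)\,d\theta.\tag{4}$$

**Lemma 1.** *The weights (2) satisfy:*

*(a) $R_b(S)\le\sum_{p<q,\;p\notin S,\;q\in S}w_{pq}$ for every $S\subseteq[n]$;*

*(b) $\sum_{\{p,q\}\ni s}w_{pq}\le2+2\gamma$ for every position $s$;*

*(c) $\sum_{\{p,q\}\ni s}w_{pq}/\ln(q/p)\le36/\gamma$ for every position $s$.*

PROOF. (a) For $z\in(q-2,q-1]$ we have $1\le a(z)\le q-1$. As $p$ runs through $[q-1]$, the integrand in (2) therefore runs through a rearrangement of $\delta_1,\dots,\delta_{q-1}$.

If $q$ is the $l$-th smallest element of $S$, exactly $q-l$ earlier positions lie outside $S$. Since $\delta$ decreases, their weights sum to at least $\delta_l+\dots+\delta_{q-1}=b_l-b_q$. Summing over $l$ gives (a).

(b) Write $w=w'+w''$ according to the two terms in (2). By the rearrangement property, $\sum_{p<q}w_{pq}\le1$ for fixed $q$.

Now fix $p$. Each value of $a(z)$ is taken on an interval of length $1+\gamma$, so $\sum_{q>p}w'_{pq}\le1+\gamma$. The second term requires $p-1<z\le(1+\gamma)(p-1)$, so $\sum_{q>p}w''_{pq}\le\gamma(p-1)\delta_p\le\gamma$. Adding the three bounds gives (b).

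(c) We use $\ln(q/p)\ge(q-p)/q$. If $w'_{pq}>0$, then $p<1+(q-1)/(1+\gamma)$, which gives $(q-p)/q\ge\gamma/4$. The weights $w'$ at $s$ sum to at most 3, so they contribute at most $12/\gamma$.

If $w''_{pq}>0$, then $q-2<2(p-1)$, so $2\le p<q<2p$. For $s\in\{p,q\}$ this gives $s\ge2$, $q-p<s$ and $1+s\le(1+p)^2$. The mean value theorem gives $\delta_p\le \ln2/\bigl((1+p)\ln^2(1+p)\bigr)$. Hence

$$\frac{w''_{pq}}{\ln(q/p)}\le\frac{2p\,\delta_p}{q-p}\le\frac6{(q-p)\ln^2(1+s)} .$$

Each gap $q-p$ occurs at most twice at $s$, and $\sum_{d<s}1/d\le2\ln s$. These terms therefore sum to at most $24/\ln(1+s)\le24$. Finally, $12/\gamma+24\le36/\gamma$. □

The next lemma charges the regret of a ranking to the progress made by one more layer and to the errors made in that layer.

**Lemma 2.** *Let $h$ be nonincreasing and $A>0$. Let a random layer contain each pair $p<q$ with probability $\rho_{pq}$, and suppose the numbers $w_{pq}=A\rho_{pq}(h_p-h_q)$ satisfy Lemma 1(a). Apply the layer to a fixed ranking $\sigma$ with any classifier, obtaining $\sigma'$. Then*

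$$R_b(\sigma)\le A\bigl(R_h(\sigma)-E\,R_h(\sigma')\bigr)+\sum_{p<q}w_{pq}\,e_{pq},$$

*where $e_{pq}$ is the classifier's regret on documents $\sigma(p),\sigma(q)$.*

PROOF. Comparing positions $p<q$ changes $\sum_s h_su_{\sigma(s)}$ by

$$(h_p-h_q)(u_{\rm winner}-u_{\sigma(p)})=(h_p-h_q)\bigl[(u_{\sigma(q)}-u_{\sigma(p)})_+-e_{pq}\bigr].$$

The changes from disjoint pairs add, so

$$A\bigl(R_h(\sigma)-E\,R_h(\sigma')\bigr)+\sum_{p<q}w_{pq}e_{pq}=\sum_{p<q}w_{pq}(u_{\sigma(q)}-u_{\sigma(p)})_+ .$$

The right side equals $\int_0^\infty\sum_{p<q,\;p\notin S_\theta,\;q\in S_\theta}w_{pq}\,d\theta$. By Lemma 1(a) and (4), this is at least $R_b(\sigma)$. □

For the rest of the proof of Theorem 1, take $h_p=-\ln p$.

**Lemma 3.** *Let $\sigma_0$ be the ranking after the sorting and halving phases. Then $E\,R_h(\sigma_0)\le13\,E\sum e$, where the sum is over the comparisons of these two phases.*

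PROOF. Fix $\theta\ge0$ and follow the set $S=S_\theta$ through the run. Its size $k$ is constant, and we may assume $k\ge1$. Call a comparison a *fault* if $u_{\rm winner}\le\theta<u_{\rm loser}$. Let $F$ be the number of faults in the two phases. Since $\int_0^\infty F\,d\theta=\sum e$, by (4) it suffices to prove $E\,R_h(S)\le13\,EF$ for the final $S$.

*Step 1: few positions are misplaced.* Let $N=|S\setminus[k]|=|[k]\setminus S|$. On the indicator vector of $S$, a comparison without a fault acts as $(\max,\min)$. This map does not increase $\ell_1$ distances. A fault changes its result in two coordinates.

The fault-free run equals the indicator of $[k]$ from the end of the sorting phase onward, and its distance from our run is then $2N$. Hence $N\le F$ at the start of the halving phase and after each of its layers.

*Step 2: counting by levels.* Let $J=\lfloor\log_2k\rfloor$ and $\ell=\lfloor\log_2n\rfloor$. Put $G_j=|S\cap\Lambda_j|$ and $H_j=2^j-G_j$. Define

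$$X_j=\sum_{i>j}G_i\quad(j\ge J+2),\qquad X_j=\sum_{0\le i\le j}H_i\quad(-1\le j\le J-1).$$

Each $X_j$ is at most $N$. Let $X$ be the vector of those $X_j$ with $0\le j\le\ell$ and $|j-J|\ge2$. We have

$$R_h(S)=\sum_{q\in S\setminus[k]}\ln\frac qk+\sum_{p\in[k]\setminus S}\ln\frac kp .$$

A position $q\in\Lambda_i$ in the first sum has $\log_2(q/k)\le i+1-J$ and is counted $(i-J-2)_+$ times in $\|X\|_1$. A position $p\in\Lambda_i$ in the second sum has $\log_2(k/p)\le J+1-i$ and is counted $(J-1-i)_+$ times. Thus

$$R_h(S)\le\|X\|_1+5N.\tag{5}$$

*Step 3: one halving layer.* Condition on the current ranking. Each pair in $\Lambda_j\times\Lambda_{j+1}$ within $[n]$ is matched with probability $2^{-j-2}$, and only these pairs affect $X_j$. Let $f_j$ count the faults among them. The new value $X'_j$ satisfies

$$E\,X'_j=X_j-2^{-j-2}H_jG_{j+1}+Ef_j .$$

For $j\ge J+2$ we have $H_j\ge2^j-k\ge2^{j-1}$ and $G_{j+1}=X_j-X_{j+1}$. Therefore

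$$E\,X'_j\le\tfrac78X_j+\tfrac18X_{j+1}+Ef_j.\tag{6}$$

For $0\le j\le J-2$, the relations $G_{j+1}=2^{j+1}-H_{j+1}$ and $H_j\le2^j$ give $2^{-j-2}H_jG_{j+1}\ge\frac12H_j-\frac14H_{j+1}$. Substituting $H_i=X_i-X_{i-1}$ yields

$$E\,X'_j\le\tfrac12X_{j-1}+\tfrac14X_j+\tfrac14X_{j+1}+Ef_j.\tag{7}$$

*Step 4: iteration.* Let $\xi_t$ be the unconditional mean of $X$ after $t$ halving layers. The only possibly nonzero $X_i$ on the right of (6) and (7) that is not a coordinate of $X$ is $X_{J-1}\le N$. By Step 1, coordinatewise,

$$\xi_{t+1}\le Q\xi_t+\varphi_t+\tfrac14(EF)\,\mathbf e_{J-2}.$$

Here $Q\ge0$ is the coefficient matrix of (6) and (7), restricted to the coordinates of $X$. The vectors $\varphi_t$ of expected faults satisfy $\sum_t\|\varphi_t\|_1\le EF$. The unit vector $\mathbf e_{J-2}$ is omitted if $J<2$.

Every column of $Q$ sums to at most 1, so $Q$ does not increase the $\ell_1$ norm. Consider also the norm

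$$\|\xi\|_*=\sum_j(3/2)^{|j-J|-2}|\xi_j|\ \ge\ \|\xi\|_1 .$$

In this norm $Q$ contracts by the factor $23/24$, because

$$\tfrac78+\tfrac18\cdot\tfrac23=\tfrac12\cdot\tfrac23+\tfrac14+\tfrac14\cdot\tfrac32=\tfrac{23}{24}.$$

Every coordinate of $\xi_0$ is at most $EF$, so $\|\xi_0\|_*\le2\sum_{d=0}^{\ell-2}2^d\,EF\le n\,EF$. Unroll the recursion, using $\|\cdot\|_1$ for the fault terms and $\|\cdot\|_*$ for the others:

$$\|\xi_{d_2}\|_1\le\Bigl[n\bigl(\tfrac{23}{24}\bigr)^{d_2}+1+\tfrac14\sum_{t\ge0}\bigl(\tfrac{23}{24}\bigr)^t\Bigr]EF\le8\,EF .$$

Together with (5) and Step 1, this gives $E\,R_h(S)\le13\,EF$. □

PROOF (of Theorem 1). Let $\sigma_t$ be the ranking after $t$ mixing layers. The next layer is independent of $\sigma_t$, so Lemma 2 applies conditionally on $\sigma_t$. Write $e^{(t)}_{pq}$ for the regrets appearing there. Average over $t=0,\dots,T-1$, telescope, and use $R_h(\sigma_T)\ge0$:

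$$E\,R_b(\sigma_\tau)\le\frac AT\,E\,R_h(\sigma_0)+\sum_{t<T}E\sum_{p<q}\frac{w_{pq}}T\,e^{(t)}_{pq}.$$

By Lemma 3, the first term is at most the contribution of the sorting and halving phases to (3). In a mixing layer, $\rho_{pq}$ times the coefficient of the pair equals $w_{pq}/T$. The second term is therefore exactly the contribution of the mixing phase. Taking expectations over $x$ proves $r_{\rm NDCG}\le r_w$.

To bound $I$, fix $(x,y)$ and use $|g_i-g_j|\le g_i+g_j$. A sorting or halving layer emits importance at most $(13A/T)\sum_ig_i$. By Lemma 1(b), a mixing layer emits expected importance at most $(2+2\gamma)T^{-1}\sum_ig_i$. With (1),

$$I\le\Bigl(2+2\gamma+\frac{13A(d_1+d_2)}T\Bigr)\frac m{B_m}\le(2+\varepsilon)\frac m{B_m}.$$

Since $r_w=I\,r_{01}$, the theorem follows. □

### Proof of Theorem 2

All distributions below are supported on one fixed list $x$.

(i) Let $\mathcal Y$ be the set of binary label vectors with exactly one or exactly $m$ ones. A *question* is a round $t$ and a pair $i<j$, together with the answers of the earlier classifiers on $x$. There are finitely many questions. Each defines a function $s(y)=\omega_t\,\mathrm{sign}(y_i-y_j)$ on $\mathcal Y$. Preferring $j$ has regret $(Es)_+$, and preferring $i$ has regret $(-Es)_+$.

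Let $V\subseteq\mathbb R^{\mathcal Y}$ be the space of signed measures under which all the $g_i$ have the same integral. Call a question *critical* if its function $s$ integrates to zero under every element of $V$. In that case $s=\sum_k\beta_kg_k$ with $\sum_k\beta_k=0$. Evaluating at the label vectors with a single one gives $\beta_k=0$ for $k\notin\{i,j\}$, and $\beta_i\ge0$. A critical question therefore has

$$s=v(g_i-g_j),\qquad \omega_t=v\,|g_i-g_j|\qquad\text{on }\mathcal Y,$$

for some $v\ge0$.

The uniform law on single-one vectors and the uniform law $\bar\mu$ on vectors with $m$ ones both lie in $V$. So the strictly positive elements of $V$ form a relatively open set with $\bar\mu$ in its closure. For each noncritical question, the integral of $s$ vanishes only on a proper subspace of $V$. We can thus choose a strictly positive probability measure $\mu\in V$, arbitrarily close to $\bar\mu$, such that $E_\mu s\ne0$ for every noncritical question. Put $\Delta=\min_{i\ne j}E_\mu|g_i-g_j|>0$.

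Choose $c_1,\dots,c_D$ successively to be Bayes optimal under $\mu$. This fixes the questions that are asked and the law of the output. Let $z_i$ be the expected discount received by document $i$, so that $\sum_iz_i=B_n$. Let $W_i$ be the sum of $v$ over the asked critical questions that $i$ loses, and let $W=\sum_iW_i$.

Keep these classifiers, and let $P_i=(1-\eta)\mu+\eta\chi_i$, where $\chi_i$ is the point mass on "only $i$ is relevant". For small $\eta>0$, all answers to noncritical questions remain optimal under every $P_i$. The expected gain of $i$ exceeds the common expected gain of the other documents by $\eta$. Hence, under $P_i$,

$$r_{\rm NDCG}=\eta(1-z_i),\qquad r_w=\eta W_i,\qquad I\ge(1-\eta)\Delta W .$$

If $W=0$, finiteness of $\kappa$ forces $z_i=1$ for all $i$, contradicting $B_n<n$. So $W>0$ and

$$1-z_i\le\frac{\kappa W_i}{(1-\eta)\Delta W}.$$

Summing over $i$ gives $\kappa\ge(1-\eta)\Delta(n-B_n)$. Let $\eta\to0$ and then $\mu\to\bar\mu$. Since $\Delta\to 2m(n-m)/\bigl(n(n-1)B_m\bigr)$, part (i) follows.

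(ii) With one round, the importances do not depend on the classifier. Fix $i$, and let $\{i,j\}$ be the pair containing $i$ with least importance under $\chi_i$. Take a transitive classifier that puts $j$ first and $i$ second. Under $\chi_j$ it has zero regret, so the reduction must put $j$ first almost surely. Under $\chi_i$ we then have $r_{\rm NDCG}\ge\delta_1$ and $r_{01}\le1/(n-1)$.

(iii) For each of the $n!$ orders, take a mixture of the $\chi_i$ whose probabilities strictly decrease in that order, and choose Bayes optimal classifiers round by round. The reduction must output that order almost surely. For almost every value of its random seed, the test procedure is therefore a binary decision tree that reaches $n!$ distinct leaves on these inputs. Their average depth is at least $\log_2n!$. Averaging over the seed proves (iii). □

### Proof of Corollary 1

Letting $\varepsilon\to0$ in Theorem 1 gives the upper bound $2m/B_m$. For the lower bound, use $B_k\sim k/\log_2k$ and put $m_0=\lceil n/\ln n\rceil$. For $m\le m_0$, apply Theorem 2(i) directly. For $m>m_0$, apply it to $\mathcal P_{n,m_0}\subseteq\mathcal P_{n,m}$, and note that $m/B_m\le\log_2(1+n)\sim m_0/B_{m_0}$. □

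### Proof of Proposition 1

The weights $w_{pq}=b_p-b_q$ satisfy Lemma 1(a). Indeed, if $|S|=k$, any matching of $[k]\setminus S$ with $S\setminus[k]$ already has weight $R_b(S)$.

Apply Lemma 2 with $h=b$, $A=\binom n2$, and a layer consisting of one uniformly random pair. Average over the stationary $\sigma$. The potential term vanishes, leaving

$$E\,R_b(\sigma)\le E\sum_{p<q}(b_p-b_q)\,e_{pq}.$$

The right side is the conditional weighted regret for the importances of [15], held fixed. If $c$ is transitive, every swap reduces the number of inversions relative to its order, so the chain is absorbed at that order. □
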